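# On the incompleteness of the correlation function hierarchy of the lognormal field at arbitrarily small variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of a lognormal variable miss most of its Fisher information when the variance is large. We show that a correlated field does not need a large variance for this to happen. We construct homogeneous lognormal fields on periodic lattices, of arbitrarily small variance, whose correlation functions of all orders hold an arbitrarily small fraction of the information on the amplitude of the spectrum, in every large enough volume.

We also find the exact limit of the effect for the mean of a Fourier mode. Let $\ln\rho$ have variance $\sigma^2$ and a spectrum with $\max P/\min P\le\Lambda$. The infimum of the efficiency of the hierarchy is then $1/(1+\Lambda\nu)$, where $\nu$ is explicit and behaves as $\sqrt{2\pi}\,\sigma e^{-\pi^2/6\sigma^2}$ at small $\sigma$.

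For $P\asymp k^n$ in $D$ dimensions, with $0<n<D$, the hierarchy has a white noise floor at every variance. On parameters of the spectrum it then improves on its first two orders by at most a volume independent factor. The floor persists for continuous fields if $n<D/2$ and $P$ decays no faster than a power. All results are for noise-free fields.

## 1. Introduction

The lognormal field is a common model of the cosmological matter density (Coles & Jones 1991). Carron (2011, hereafter C11) computed the Fisher information in the full series of moments of one lognormal variable. The accessible fraction tends to one at small variance and collapses at large variance. For correlated fields C11 treated the two lowest orders in simplified settings, finding in particular that the first moment extracts the mean with efficiency $P_{\ln\rho}(0)/P_\rho(0)$. Higher orders and the power spectrum were left open.

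Later work has treated the effect as a feature of the non linear regime. Carron & Neyrinck (2012) exhibited fields with the same hierarchy as a lognormal one, and argued that they are irrelevant to inference at small variance. The closest work to ours is Carron & Szapudi (2015). They identified the information in the hierarchy, enlarged by inverse powers, with that of $\ln\rho$ modulo $2\pi$. It follows that this information vanishes as the variance grows, at a fixed number of cells.

At small variance, expansions around the Gaussian recover the information of the field order by order from its correlators (Carron & Szapudi 2013; Pietroni & Schmidt 2026). Losses for finite sets of correlators have been measured numerically (Leclercq & Heavens 2021; Nikolac et al. 2026). It is also well known that a local non linear map adds white noise to the large scale spectrum (Scherrer & Weinberg 1998). We know of no earlier result showing a substantial loss for the entire hierarchy at small variance.

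We ask here how far the variance threshold of C11 can be lowered, and find that it can be lowered to zero. The hierarchy fails on modes with much less power than the rest of the field, and a spectrum can have such modes at any variance.

Section 2 gives the small variance behaviour of the efficiency found in C11. Section 3 deals with lattice fields. We bound the efficiency of each mode from both sides, which gives the exact worst case (Theorem 1). We then pass to parameters of the spectrum (Theorem 2) and to spectra vanishing on large scales (Theorem 3), and construct the main example (Theorem 4). Section 4 treats continuous fields (Theorem 5). Two technical derivations are in the appendix.

## 2. One variable

### 2.1 Basic properties

As in C11, let $s$ be the score of a parameter $\alpha$ and $F_\alpha=\langle s^2\rangle$ the total information. The information $f_\alpha$ in the hierarchy is the squared norm of the projection of $s$ on the $L^2$ closure of the polynomials in $\rho$.

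Let $\ln\rho$ be Gaussian with variance $t$, and put $q=e^{-t}$ and $(q;q)_n=\prod_{j=1}^n(1-q^j)$. For a parameter entering only the mean of $\ln\rho$, C11 obtained

$$\epsilon_\mu(t):=\frac{f_\alpha}{F_\alpha}=t\sum_{n\ge1}\frac{q^n\,(q;q)_{n-1}}{1-q^n}.\tag{1}$$

We set

$$\nu(t)=\frac1{\epsilon_\mu(t)}-1 .$$

Let $y$ be $\ln\rho$ standardised. The function $\sin(\pi y/\sqrt t)$ is orthogonal to every $\rho^n$ (Heyde 1963; Carron & Neyrinck 2012), but not to $y$. Thus the continuous function $\nu$ is strictly positive.

Expand the projection of $y$ in Hermite polynomials, as $g(y)=\sum_{j\ge1}g_j\,\mathrm{He}_j(y)/\sqrt{j!}$. Since $\langle gy\rangle=\langle g^2\rangle=\epsilon_\mu$,

$$g_1=\epsilon_\mu,\qquad\sum_{j\ge2}g_j^2=\epsilon_\mu(1-\epsilon_\mu).\tag{2}$$

### 2.2 The loss at small variance

Factoring $(q;q)_\infty$ out of (1) gives

$$\epsilon_\mu=t\,(q;q)_\infty\sum_{n\ge1}\frac{q^n}{(1-q^n)^2\prod_{j>n}(1-q^j)}=t\,(q;q)_\infty\sum_{N\ge1}\mathrm{spt}(N)\,q^N .$$

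Here $\mathrm{spt}(N)$ counts the smallest parts in all partitions of $N$ (Andrews 2008). Its generating function is mock modular (Bringmann 2008). We use this identification in Appendix A to prove

$$\nu(t)\sim\sqrt{2\pi t}\;e^{-\pi^2/6t},\qquad t\to0.\tag{3}$$

The loss is therefore invisible at every order in the variance.

## 3. Several variables

We work on a periodic lattice of side $L$ in $D$ dimensions, with $d=L^D$ cells. The field $A=\ln\rho$ is Gaussian and homogeneous. Its covariance $\xi$ has eigenvalues $P(k)>0$, with $k\in(-\pi,\pi]^D$. A bar denotes the average over the $d$ modes, so that the variance is $\sigma^2=\overline P$. We write $G=\xi^{-1}$, $|u|_G^2=u^\dagger Gu$ and $u\cdot h=\sum_xu_xh_x$.

### 3.1 Fisher information and interpolation

To a square integrable function $X$ of the field, associate its Segal–Bargmann transform

$$\tilde X(h)=\langle Xe^{h\cdot A}\rangle/\langle e^{h\cdot A}\rangle,\qquad h\in\mathbb R^d.$$

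With the norm $\|\tilde X\|^2=\langle|X|^2\rangle$, the transforms form the Hilbert space $H(\xi)$ with reproducing kernel $e^{h\cdot\xi h'}$ (see Janson 1997). Taylor terms of different degrees are orthogonal in it, and

$$\big((u\cdot h)^j,(v\cdot h)^j\big)=j!\,(u^\dagger Gv)^j,\qquad\big(e^{u\cdot h},e^{v\cdot h}\big)=e^{u^\dagger Gv}.\tag{4}$$

Put $a=\partial_\alpha\langle A\rangle$ and $B=\partial_\alpha\xi$. The score has transform $\tilde s(h)=a\cdot h+\frac12h\cdot Bh$. A function is orthogonal to all polynomials in $\rho$ exactly when its transform vanishes on $\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. Hence

$$f_\alpha=\min\big\{\|\Phi\|^2:\ \Phi=\tilde s\ \text{ on }\mathbb N^d\big\}.\tag{5}$$

Any interpolating function thus bounds all orders of the hierarchy at once.

We also use Aronszajn's (1950) theorem on products of kernels. For positive $\theta_i$ with sum one, it states that pointwise multiplication

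$$H(\theta_1\xi)\otimes\cdots\otimes H(\theta_r\xi)\longrightarrow H(\xi)\quad\text{is a contraction.}\tag{6}$$

### 3.2 Extraction of the mean

When $B=0$, $f_\alpha$ is a translation invariant quadratic form in $a$, which we extend to complex $a$. We write its eigenvalues as $\epsilon(k)/P(k)$. Since $F_\alpha=|a|_G^2$, the number $\epsilon(k)\in[0,1]$ is the efficiency of the entire hierarchy for the mean of mode $k$. The parameter considered in C11 corresponds to $k=0$.

**Theorem 1.** *For every positive spectrum and every mode,*

$$\frac{P(k)}{P(k)+N_+}\le\epsilon(k)\le\frac{P(k)}{P(k)+N_-},\tag{7}$$

*where*

$$N_+=\nu\big(\overline P\big)\,\frac{\overline{P^2}}{\overline P},\qquad N_-=\nu\big(1/\overline{P^{-1}}\big)\,\frac{\overline{P^{-1}}}{\overline{P^{-2}}}.$$

*Over all $L$, all $k$, and all spectra of variance $\sigma^2$ with $\max P/\min P\le\Lambda$,*

$$\inf\epsilon(k)=\frac1{1+\Lambda\,\nu(\sigma^2)}.\tag{8}$$

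*Proof.* Take $a_x=e^{ik\cdot x}$, so that $f_\alpha=d\,\epsilon(k)/P(k)$.

For the lower bound let $t=\overline P$. The statistic $X=\sum_xe^{ik\cdot x}g(y_x)$ lies in the closure of the polynomials. Its inner product with the score is $d\,\epsilon_\mu/\sqrt t$. For $j\ge2$ we have $\sum_r|\xi(r)/t|^j\le\overline{P^2}/t^2$, so (2) gives

$$\langle|X|^2\rangle\le d\left[\epsilon_\mu^2\,\frac{P(k)}t+\epsilon_\mu(1-\epsilon_\mu)\frac{\overline{P^2}}{t^2}\right].$$

The Cauchy–Schwarz inequality yields $f_\alpha\ge d/(P(k)+N_+)$.

For the upper bound let instead $t=1/G(0)=1/\overline{P^{-1}}$, the variance of a cell given all the others. The one variable transform of the residual $y-g(y)$ is

$$R(h)=(1-\epsilon_\mu)\sqrt t\,h-\sum_{j\ge2}g_j\frac{(\sqrt t\,h)^j}{\sqrt{j!}},$$

and it vanishes on $\mathbb N$. So $Z(h)=\sum_xe^{ik\cdot x}R(h_x)$ vanishes on $\mathbb N^d$. For $j\ge2$ we have $\sum_r|tG(r)|^j\le t^2\,\overline{P^{-2}}$. By (2) and (4),

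$$\|Z\|^2\le d\left[(1-\epsilon_\mu)^2\frac t{P(k)}+\epsilon_\mu(1-\epsilon_\mu)\,t^2\,\overline{P^{-2}}\right],\qquad(Z,a\cdot h)=\frac{d\,(1-\epsilon_\mu)\sqrt t}{P(k)}.$$

The lost information is at least $|(Z,a\cdot h)|^2/\|Z\|^2$. This gives $1-\epsilon(k)\ge N_-/(P(k)+N_-)$.

Finally, $N_+\le\nu(\sigma^2)\max P$ gives the inequality $\ge$ in (8). For the converse, take $P$ constant except at $k=0$, where it is $\Lambda$ times smaller. As $L\to\infty$ at fixed variance, $P(0)\to\sigma^2/\Lambda$ and $N_-\to\nu(\sigma^2)\sigma^2$. ∎

For white noise both sides of (7) equal the efficiency (1) of C11. In general, the hierarchy measures a mode as if $\ln\rho$ were observed with additive noise of power between $N_-$ and $N_+$.

### 3.3 Extraction of the spectrum

Now let the parameter preserve homogeneity, so that $a$ is a constant and $B$ has eigenvalues $\partial_\alpha P$. Let $f^{(2)}_\alpha$ be the information in the first two orders. Let $Q(k)$ be the eigenvalues of the matrix with entries $e^{2\xi_{xy}}-1$, and $\epsilon'(k)$ the efficiency of the field with spectrum $P/2$.

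**Theorem 2.** *For every such parameter,*

$$\sum_k\Big(\frac{\partial_\alpha P}{Q}\Big)^2\le f^{(2)}_\alpha\le f_\alpha\le2\sum_k(\partial_\alpha\ln P)^2\,\epsilon'(k)^2+2d\,a^2\frac{\epsilon(0)}{P(0)}.\tag{9}$$

*Proof.* Let $\Phi_x$ be the function of least norm in $H(\xi/2)$ equal to $h_x$ on $\mathbb N^d$. The Gram matrix of the $\Phi_x$ has eigenvalues $2\epsilon'/P$. The function $\frac12\sum B_{xy}\Phi_x\Phi_y$ interpolates $\frac12h\cdot Bh$. By (6), its squared norm in $H(\xi)$ is at most $\frac14\sum_k(\partial_\alpha P)^2(2\epsilon'/P)^2$. Adding the best interpolant of $a\cdot h$ proves the upper bound.

For the lower bound let $W$ be the translation invariant matrix with eigenvalues $\partial_\alpha P/Q^2$. With averages taken in the fiducial model, put

$$X=\sum_{x,y}W_{xy}\left(\frac{\rho_x\rho_y}{\langle\rho_x\rho_y\rangle}-\frac{\rho_x}{\langle\rho\rangle}-\frac{\rho_y}{\langle\rho\rangle}+1\right).$$

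Then $\langle sX\rangle=\sum W_{xy}B_{xy}=\sum_k(\partial_\alpha P/Q)^2$, and $\tilde X=\sum W_{xy}(e^{(\xi h)_x}-1)(e^{(\xi h)_y}-1)$. By (4), the factors have Gram matrix $e^{2\xi_{xy}}-1$ in $H(\xi/2)$. Thus (6) gives $\langle X^2\rangle\le\sum_k(\partial_\alpha P/Q)^2$, and Cauchy–Schwarz concludes. ∎

The entrywise power $\xi(r)^j$ has as its spectrum a $j$-fold convolution of $P$, which is at most $\sigma^{2j-2}\max P$. Consequently

$$Q(k)\le\frac{e^{2\sigma^2}-1}{\sigma^2}\,\max P.\tag{10}$$

### 3.4 Spectra vanishing on large scales

Put $\kappa=\max(|k|,2\pi/L)$ and suppose that $c_1\kappa^n\le P(k)\le c_2\kappa^n$. The positive constants $c_1,c_2$ may be as small as we like. The Harrison–Zel'dovich slope is $n=1$.

**Theorem 3.** *With constants depending only on $c_1,c_2,n,D$, the following hold.*

*(i) If $0<n<D$, then $\epsilon(k)\asymp\kappa^n$. For every parameter of the spectrum, with $\langle\rho\rangle$ or $\langle A\rangle$ held fixed,*

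$$f_\alpha\asymp f^{(2)}_\alpha\asymp\sum_k(\partial_\alpha P)^2.\tag{11}$$

*(ii) If $D\ge3$ and $n>0$, then $\epsilon(k)\le C|k|^{n-2l}$ for $k\ne0$, where $l$ is the largest integer with $2l<n$.*

*(iii) If $D=1$ and $1<n\le2$, then $\epsilon(k)\ge c>0$ for all $k\neq0$.*

The total information is at least $\frac12\sum_k(\partial_\alpha\ln P)^2$, with equality at fixed $\langle A\rangle$. In that case, for the amplitude of a non empty band $0<|k|\le K\le1$, equation (11) gives $f_\alpha/F_\alpha\asymp K^{2n}$. Part (iii) shows that the vanishing of $P$ alone does not force the efficiency to zero.

*Proof.* Fix an integer $p\ge2$, and let $S$ be the Taylor polynomial of degree $p$ of $\arcsin$. The function

$$U(x)=x-\pi^{-1}S(\sin\pi x)=\sum_{j>p}U_jx^j$$

equals $x$ on the integers, and $|U_j|\le C^j/j!$.

Let $b$ be an integer valued filter on the lattice. On $\mathbb N^d$, the function $\Phi(h)=\sum_xe^{ik\cdot x}U((b*h)_x)$ equals $\hat b(-k)\sum_xe^{ik\cdot x}h_x$. Let $\Gamma(r)$ be the correlation function with spectrum $|\hat b|^2/P$. By (4),

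$$\|\Phi\|^2\le d\sum_{j>p}j!\,|U_j|^2\,\|\Gamma\|_{\ell^p}^j .$$

The Hausdorff–Young inequality bounds $\|\Gamma\|_{\ell^p}$ in terms of the mode average of $(|\hat b|^2/P)^{p/(p-1)}$. Whenever that average is bounded, (5) gives

$$|\hat b(k)|^2\,\epsilon(k)\le C\,P(k).\tag{12}$$

Note that $\overline{\kappa^{-\beta}}$ is bounded uniformly in $L$ for $\beta<D$.

For (i), take $\hat b=1$ and $p$ so large that $np/(p-1)<D$. Then $\epsilon\le CP$, and likewise $\epsilon'\le CP$. The reverse bound on $\epsilon$ follows from (7). Since $a$ is $0$ or $-\frac12\overline{\partial_\alpha P}$, we have $4da^2\le\sum_k(\partial_\alpha P)^2$. Now (9) and (10) give (11).

For (ii), let $b$ be the $l$-th finite difference along an axis on which $|k_i|$ is largest. Then $|\hat b(k)|\ge c|k|^l$. At every mode $|\hat b|^2/P\le C\kappa^{2l-n}$, and $n-2l\le2<D$. So (12) applies for large $p$.

For (iii), let $b$ be the indicator of $\lfloor\pi/|k|\rfloor$ consecutive cells. Then $\rho^*=e^{b*A}$ is a monomial in $\rho$ at each point, and its logarithm has spectrum $P^*=|\hat b|^2P$. At every mode $|\hat b|\le\min(\pi/|k|,\pi/\kappa)$, where $\kappa$ refers to that mode, while $|\hat b(k)|\ge c/|k|$. For $1<n\le2$ this gives $\overline{P^*}\le C$ and $\max P^*\le CP^*(k)$. The efficiency of $\sum_xe^{ikx}\rho^*_x$ is $P^*(k)$ divided by the spectrum of $\rho^*/\langle\rho^*\rangle$. That spectrum is at most $C\max P^*$, as in (10). ∎

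### 3.5 Incompleteness of the information on the amplitude

The modes lost in Theorem 3 are a small minority at small variance. We now make nearly all modes invisible, using a power law with Gaussian damping:

$$P(k)=c\,M^D\,(1+M|k|)^{-D-1}\,e^{-\gamma|k|^2\ln M},\tag{13}$$

where $M$ is an integer. For $L\ge3M$, comparison with an integral gives $\sigma^2\le C_D\,c$, whatever the values of $\gamma>0$ and $M$.

**Theorem 4.** *Let $D\ge1$, $c>0$ and $\eta>0$. There are $\gamma$ and $M$ with the following property. For every $L\ge3M$, the field with spectrum (13) has $f_\alpha\le\eta F_\alpha$ for the amplitude parameter $P\to e^\alpha P$, with $\langle\rho\rangle$ or $\langle A\rangle$ held fixed.*

The proof trades a wave of wavenumber $k$ for products of longer waves, which have far more power and hence a far smaller norm.

*Proof.* We have $F_\alpha\ge d/2$ and $|a|\le\sigma^2/2$. Thus (9) gives

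$$f_\alpha/F_\alpha\le4\,\overline{\epsilon'}+\sigma^4/(cM^D).$$

The spectrum $P/2$ is again of the form (13). It therefore suffices to prove the following: for any $c>0$ and $0<\delta<1$, there is a $\gamma$ such that $\overline\epsilon\le3\delta$ for all large $M$ and all $L\ge3M$.

**A weight with vanishing moments.** We use the function $w(z)=e^{-z^{1/4}}\sin z^{1/4}$ of Stieltjes (1894). Cauchy's theorem for $\exp(-\sqrt2\,\zeta^{1/4})$, on the plane cut along the negative axis, gives

$$\int_0^\infty z^jw(z)\,dz=0\quad(j\in\mathbb N),\qquad\int_0^\infty\frac{w(z)}{z+t}\,dz=\pi e^{-\sqrt2\,t^{1/4}}\quad(t>0).\tag{14}$$

So $w_1(z)=e^{\sqrt2}\,w(z-1)/(\pi z)$ satisfies $\int_1^\infty w_1(z)\,p(z)\,dz=p(0)$ for every polynomial $p$.

**Wave packets.** Let $\varphi(y)=\exp\big(-|y|^2/(1-|y|^2)\big)$ in the unit ball of $\mathbb R^D$, and $\varphi=0$ outside. For $z\ge0$ put

$$v_z=\ln(1+z\varphi),\qquad u_z=\varphi/(1+z\varphi).$$

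For every $\ell$,

$$\|v_z\|_{C^\ell}+\|u_z\|_{C^\ell}\le C_\ell\,(1+z)^{1/10}.\tag{15}$$

Indeed $|\partial^\beta\varphi|\le C_{\beta,\theta}\,\varphi^{1-\theta}$ for any $0<\theta<1$, so that $z\,\partial^\beta\varphi/(1+z\varphi)=O(z^\theta)$. The derivatives of $v_z$ are polynomials in these ratios, and $u_z=\varphi e^{-v_z}$.

For smooth $u$ supported in the unit ball and any $k\in(-\pi,\pi]^D$, define the lattice vector $u[k]_x=u(x/M)e^{ik\cdot x}$, with the box centred at the origin. Put $\lambda(k)^2=M^D/P(k)$. Appendix B proves that

$$|u[k]|_G\le C\,\|u\|_{C^\ell}\,\lambda(k),\tag{16}$$

$$|u[k]|_G/\lambda(k)\to\|u\|_{L^2}\qquad(|k|\ge\delta),\tag{17}$$

$$\limsup|u[0]|_G^2\le C_0\,\|u\|^2_{C^{D+1}}.\tag{18}$$

Here $C$ and $\ell$ depend on $\gamma$ and $D$, whereas $C_0$ depends only on $c$ and $D$. All limits in this proof are for $M\to\infty$, uniformly in $L\ge3M$ and $|k|\ge\delta$.

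**An interpolating function.** Fix an integer $m\ge2$ and a mode with $|k|\ge\delta$. Regard $\mathbf n\in\mathbb N^d$ as a list of points $x_1,\dots,x_N$ with repetitions, and write $\varphi_i=\varphi(x_i/M)$. The expression

$$p(z)=\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\ \prod_{j=1}^m\varphi_{i_j}e^{ik\cdot x_{i_j}/m}\prod_{i\notin\{i_1,\dots,i_m\}}(1+z\varphi_i)$$

is a polynomial in $z$. Factor out $\prod_i(1+z\varphi_i)=e^{v_z[0]\cdot\mathbf n}$, and express the sum over distinct indices through power sums, by Newton's identities. This gives $p(z)=(-1)^{m-1}(m-1)!\,\Psi_z(\mathbf n)$, with

$$\Psi_z(h)=e^{v_z[0]\cdot h}\sum_{m_1+\dots+m_r=m}c_{m_1\dots m_r}\prod_{j=1}^r\Big(u_z^{m_j}\big[m_jk/m\big]\cdot h\Big).\tag{19}$$

The sum is over partitions of $m$. Its coefficients depend only on the partition, and the term with $r=1$ has coefficient one. By the property of $w_1$, the function

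$$\Phi=\big(\varphi^m[k]\cdot h-\Psi_0\big)+\int_1^\infty w_1(z)\,\Psi_z\,dz\tag{20}$$

equals $\varphi^m[k]\cdot h$ on $\mathbb N^d$.

**Its norm.** Apply (6) with weights $\frac12,\frac1{2r},\dots,\frac1{2r}$. For any vectors $v,b_1,\dots,b_r$, this gives

$$\Big\|e^{v\cdot h}\prod_{j=1}^r(b_j\cdot h)\Big\|\le(2r)^{r/2}\,e^{|v|_G^2}\prod_j|b_j|_G.\tag{21}$$

Choose $\gamma=m(D+2)/\delta^2$. We have $1-\sum_j(m_j/m)^2\ge1-\max_jm_j/m\ge(r-1)/m$. Therefore

$$\lambda(k)^{-2}\prod_j\lambda(m_jk/m)^2\le C\,M^{(r-1)(D+1-\gamma\delta^2/m)}=C\,M^{1-r}.$$

At fixed $z$, every term of (19) with $r\ge2$ thus has norm $o(\lambda(k))$, by (16) and (21). The bracket in (20) consists of such terms only.

The same estimates and (15) bound $\|\Psi_z\|/\lambda(k)$ by $C\exp\big(C(1+z)^{1/5}\big)$, uniformly in $M$, $L$ and $k$. This bound is integrable against $|w_1|$. So the integral in (20) converges in $H(\xi)$, and we may take the upper limit inside it. Using (17) and (18) on the term with $r=1$,

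$$\limsup\frac{\|\Phi\|}{|\varphi^m[k]|_G}\le\sqrt2\int_1^\infty|w_1(z)|\,\exp\!\big(C_0\|v_z\|^2_{C^{D+1}}\big)\,\frac{\|u_z^m\|_{L^2}}{\|\varphi^m\|_{L^2}}\,dz .$$

For $z\ge1$ we have $u_z\le\frac12$, while $\varphi\ge\frac23$ on a fixed ball. The right side is thus at most $C_1(3/4)^m$. The constant $C_1$ depends only on $c$ and $D$, and in particular not on $m$ or $\gamma$. We fix $m$ so that $C_1(3/4)^m<\sqrt\delta$.

**Averaging over modes.** Let $\omega$ be the squared modulus of the lattice Fourier transform of $\varphi^m[0]$, normalised to sum to one. For large $M$, (5) now gives

$$\sum_{k'}\omega(k'-k)\,\frac{P(k)}{P(k')}\,\epsilon(k')\le\delta\sum_{k'}\omega(k'-k)\,\frac{P(k)}{P(k')}.$$

By (B3) below, the ratios $P(k)/P(k')$ can be replaced by one with an error $o(1)$. Hence $\sum_{k'}\omega(k'-k)\,\epsilon(k')\le2\delta$ for all $|k|\ge\delta$. For large $M$ the other modes form a fraction at most $\delta$ of the total. Averaging over $k$ gives $\overline\epsilon\le3\delta$. ∎

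## 4. The continuous field

The floor $N_-$ depends on the conditional variance of a cell, which vanishes as a continuous field is sampled more finely. The large scale loss is nevertheless not an artefact of the lattice.

Let $A$ live on the continuous torus of side $L\ge3$, with covariance $\xi(r)=L^{-D}\sum_kP(k)e^{ik\cdot r}$ and $\sum_kP(k)<\infty$. The hierarchy now consists of all polynomials in point values of $\rho$. Their closure contains the polynomials in cell averages of $\rho$, so an upper bound holds at every resolution.

**Theorem 5.** *Suppose that $P(k)\ge c\,\kappa^n(1+|k|)^{-\beta}$ for some $c,\beta>0$ and $0\le n<D/2$. Then $\epsilon(k)\le CP(k)$ for $|k|\le1$, where $C$ depends only on $c,n,\beta,D$.*

*Proof.* Section 3.1 applies with $h$ a finite combination of Dirac masses, $u\cdot h=\int u\,dh$ and $|u|_G^2=L^{-D}\sum_k|\hat u(k)|^2/P(k)$. Finite sums of unit masses replace $\mathbb N^d$. Put

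$$Z(h)=\int dy\;e^{ik\cdot y}\int_0^\infty dz\;w(z)\,\exp\big(v_z(\,\cdot-y)\cdot h\big).$$

For $h=\sum_i\delta_{x_i}$ the exponential is the polynomial $\prod_i(1+z\varphi(x_i-y))$. So $Z(h)=0$ by (14).

The constant term of $Z$ vanishes. Its linear term is $\hat\psi(k)\,a\cdot h$, where $a(x)=e^{ik\cdot x}$ and $\psi=\int_0^\infty w\,v_z\,dz$. By (14),

$$\frac{d}{du}\int_0^\infty w(z)\ln(1+zu)\,dz=-\frac\pi{u^2}\,e^{-\sqrt2\,u^{-1/4}}<0 .$$

Thus $\psi$ is radial, negative in the unit ball and zero outside. It follows that $|\hat\psi(k)|\ge|\hat\psi(0)|\cos1>0$ for $|k|\le1$.

Let $Z_2$ collect the terms of degree two and higher. Let $\Gamma_{zz'}(r)$ be the $G$ inner product of $v_z$ with $v_{z'}$ translated by $r$. By (4) and $|e^\Gamma-1-\Gamma|\le\Gamma^2e^{|\Gamma|}$,

$$\|Z_2\|^2\le L^D\iint dz\,dz'\,|w(z)w(z')|\int dr\;\Gamma_{zz'}(r)^2\,e^{|\Gamma_{zz'}(r)|}.$$

By (15), $|\hat v_z(k)|\le C_\ell(1+z)^{1/10}(1+|k|)^{-\ell}$ for every $\ell$. Hence $|\Gamma_{zz'}|\le C\big[(1+z)^{1/5}+(1+z')^{1/5}\big]$, which also shows that the integral defining $Z$ converges in norm. Since $2n<D$,

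$$\int\Gamma_{zz'}^2\,dr=L^{-D}\sum_k\frac{|\hat v_z|^2|\hat v_{z'}|^2}{P^2}\le C(1+z)^{1/5}(1+z')^{1/5}.$$

Therefore $\|Z_2\|^2\le CL^D$. The function $-Z_2/\hat\psi(k)$ interpolates $a\cdot h$, and $|a|_G^2=L^D/P(k)$. The claim follows from (5). ∎

## 5. Summary and conclusion

The incompleteness found in C11 has no variance threshold once the field is correlated. At arbitrarily small variance, the entire hierarchy can miss an arbitrarily large fraction of the information on the amplitude of the spectrum. For a Harrison–Zel'dovich spectrum on a lattice of two or more dimensions, it misses nearly all of the information on the largest scales of a large enough volume. On parameters of that spectrum, all higher orders together gain only a volume independent factor over the first two.

Equations (3) and (8) delimit the effect. A small variance guarantees an efficient hierarchy for the mean of every mode precisely when the dynamic range satisfies $\Lambda\ll e^{\pi^2/6\sigma^2}/\sigma$. The usual picture of the linear regime is thus correct for a fixed, strictly positive lattice spectrum whose amplitude tends to zero, but it is not uniform in the spectrum. The required range is enormous for $\sigma\ll1$, where observational noise would hide the loss. It is modest at $\sigma^2=1$, where $1/\nu\approx2.6$.

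We have not shown that the exponent in Theorem 3(ii) is sharp when $n\ge D$. The case $D=n=2$, where the average needed for (12) with $\hat b=1$ just fails to be bounded, also remains open.

## Appendix A. Derivation of relation (3)

Andrews (2008) proved

$$(q;q)_\infty\sum_{N\ge1}\mathrm{spt}(N)q^N=E(q)+\sum_{n\ge1}\frac{(-1)^nq^{n(3n+1)/2}(1+q^n)}{(1-q^n)^2},\qquad E(q)=\sum_{n\ge1}\frac{nq^n}{1-q^n}.$$

The transformation law of the Eisenstein series of weight two reads

$$E(e^{-t})=\frac{\pi^2}{6t^2}-\frac1{2t}+\frac1{24}-\frac{4\pi^2}{t^2}E\big(e^{-4\pi^2/t}\big).$$

We treat the other sum by the contour method usual for mock theta functions. It equals $\sum_{n\ne0}(-1)^n\chi(n)$, with

$$\chi(x)=e^{-3tx^2/2}\,\frac{\cosh(tx/2)}{4\sinh^2(tx/2)}.$$

Integrate the odd function $\pi\chi(x)/\sin\pi x$ around the strip $|\mathrm{Im}\,x|\le\pi/3t$. Its poles there are the integers, and its residue at zero is $\pi^2/6t^2-3/2t+1/24$. Combining these relations gives the exact formula

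$$1-\epsilon_\mu=\frac{4\pi^2}tE\big(e^{-4\pi^2/t}\big)-2t\int_{\mathrm{Im}\,x=\pi/3t}\frac{\chi(x)\,e^{i\pi x}}{1-e^{2\pi ix}}\,dx .$$

On the line $x=u+i\pi/3t$ we have $e^{-3tx^2/2+i\pi x}=e^{-\pi^2/6t}e^{-3tu^2/2}$. The denominator tends to one uniformly as $t\to0$. The hyperbolic factor is a bounded continuous function of $tu$, equal to $-\sqrt3/2$ at zero. After rescaling $u$ by $\sqrt t$, dominated convergence shows that the second term is asymptotic to

$$\sqrt3\,t\,\sqrt{2\pi/3t}\;e^{-\pi^2/6t}.$$

The first term is exponentially smaller. This proves (3).

## Appendix B. Derivation of relations (16)–(18)

Measure wavenumbers modulo $2\pi$, and put $\Delta=1+M|k'-k|$. Averages are over the modes $k'$. For $L\ge3M$, comparison with an integral gives $\overline{M^D\Delta^{-D-1}}\le C_D$.

We have $|k'|^2-|k|^2\le2\pi^2D\,\theta$, with $\theta=|k'-k|/(\pi\sqrt D)\in[0,1]$. Bernoulli's inequality gives $M^\theta\le1+M\theta\le\Delta$. Hence

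$$P(k)/P(k')\le\Delta^{D+1+2\pi^2D\gamma}.\tag{B1}$$

Let $\Omega(k')=M^{-D}\big|\sum_xu(x/M)\,e^{i(k-k')\cdot x}\big|^2$. Summation by parts, $\ell$ times along the axis of the largest component of $k-k'$, gives

$$\Omega(k')\le C_\ell\,\|u\|_{C^\ell}^2\,M^D\Delta^{-2\ell}.\tag{B2}$$

By definition, $|u[k]|_G^2/\lambda(k)^2$ is the average of $\Omega(k')P(k)/P(k')$. For large $\ell$, (B1) and (B2) prove (16). They also show that the modes with $\Delta>R$ contribute $O(1/R)$ to this average and to $\overline\Omega$, uniformly in $M$, $L$ and $k$.

If $|k|\ge\delta$, then $P(k)/P(k')\to1$ uniformly on $\Delta\le R$. Letting $M\to\infty$ and then $R\to\infty$, we get

$$\overline{\Omega(k')\,\big|P(k)/P(k')-1\big|}\to0.\tag{B3}$$

By Parseval's identity, $\overline\Omega=M^{-D}\sum_x|u(x/M)|^2\to\|u\|_{L^2}^2$. This proves (17).

If $k=0$, then $\lambda(0)^2=1/c$, and $P(0)/P(k')\le(1+o(1))\,\Delta^{D+1}$ on $\Delta\le R$. Using (B2) with $\ell=D+1$ on these modes, and then letting $R\to\infty$, proves (18) with a constant independent of $\gamma$.
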